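# Spectral State-Dependence at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral dependence theorem of *Linearly Independent Feature Extraction* (LIFE) writes the state-dependence of a whole Gaussian input stream as a trace. We extend it to features of every rank, with a guarantee against the global optimum. Let $\kappa$ be the largest eigenvalue of the ratio of the pooled moments to those of any one state. After a water-filling step, an eigenspace that omits $s$ directions depends on the state no more than **any** noisy linear encoder with reconstruction error at most $s/(1+\kappa)$. The constant $1+\kappa$ is optimal. If the extracted features may also be noisy, a polynomial-time algorithm replaces $1+\kappa$ by $25\sqrt\kappa$, and order $\sqrt\kappa$ is necessary under the Small Set Expansion Hypothesis. These factors involve neither the dimension nor the number of states, and no invariant feature is assumed to exist.

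## 1 Introduction

This paper concerns linear representation learning. Its objects are Gaussian input streams whose moments vary with a discrete state. Its question is how much of the input must be given up to lower the dependence on that state.

LIFE (Anonymous, Theorem 2) measures the dependence of the entire stream by the trace of an expected ratio of moment matrices. Its Corollary 1 selects features by minimizing a partial trace. A partial trace is not the dependence of the selected features, however. Section 5 gives a stream on which LIFE's features depend on the state at every rank, although deleting two coordinates removes all dependence.

**Our contribution** is a spectral theory for the true dependence of extracted features. It has three parts.

**First, spectral dependence at every rank.** We add noise until the top of the spectrum is flat, and then discard that top. The resulting features beat every encoder whose reconstruction error is smaller by a factor $1+\kappa$. No choice of subspace achieves a better constant (Theorem 1). When nothing is discarded, the statement reduces to LIFE's theorem.

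**Second, extraction with a square-root overhead.** Adding noise greedily, and halving it whenever a budget is exceeded, attains the optimal dependence with $25\sqrt\kappa$ times the reconstruction error (Theorem 2).

**Third, limits of efficient extraction.** The order $\sqrt\kappa$ is optimal under the Small Set Expansion Hypothesis. Some power of $\kappa$ is necessary unless P = NP, even if the dependence may also exceed the optimum by a power of $\kappa$ (Theorem 3).

Proofs are in the appendices.

## 2 Spectral Decomposition at Every Rank

Section 2.1 recalls the model and Section 2.2 defines encoders. Section 2.3 states the main theorem, and Section 2.4 gives the algorithms. We write $\langle A,B\rangle=\operatorname{Tr}A^\top B$, $\|\cdot\|$ for the operator norm, and $\oplus$ for the direct sum.

### 2.1 Stateful Input Streams

The state $l$ takes finitely many values, each with positive probability. A covariate $u\in\mathbb R^n$ is independent of $l$ and satisfies $\mathbb E[uu^\top]=I$. The input $x\in\mathbb R^m$ has law $\mathcal N(G_lu,H_l)$ given $(u,l)$, with $H_l\succ0$. Its embedding is

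$$\Phi_l=\begin{bmatrix}H_l+G_lG_l^\top&G_l\\G_l^\top&I_n\end{bmatrix}.$$

Taking $u=1$ gives LIFE's unconditional kind, and a whitened covariate gives its conditional kind.

The dependence $S(x;l\mid u)$ is the Jeffreys divergence between the joint law of $(x,l)$ and the product of its marginals, conditionally on $u$. LIFE's Theorem 2 reads

$$S(x;l\mid u)=\tfrac12\operatorname{Tr}\big(\mathbb E[\Phi_l^{-1}]\,\mathbb E[\Phi_l]-I\big).\tag{1}$$

Indeed, the left side is the mean Kullback–Leibler divergence between two independent states, and the log-determinants cancel. This step needs the independence of $u$ and $l$, which LIFE does not state.

After subtracting $\mathbb E[G_l]u$ from $x$ and whitening, the stream is *standardized*: $\mathbb E\Phi_l=I$. We assume this throughout. Put $\Delta_l=\Phi_l-I$, and let $\kappa\ge1$ satisfy

$$\Phi_l\succeq\kappa^{-1}I\quad\text{for every }l.$$

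### 2.2 Encoders and Distortion

**Definition 1** (Encoder). An *encoder* is a matrix $B\in\mathbb R^{m\times k}$ with $\|B\|\le1$. It produces the features

$$x_B=B^\top x+(I-B^\top B)^{1/2}\varepsilon,$$

where $\varepsilon$ is independent standard Gaussian noise. Its *distortion* $d(B)=\operatorname{Tr}(I_m-BB^\top)$ is the least mean squared error of a linear reconstruction of $x$. A *projection* is an encoder with orthonormal columns. It adds no noise, and its distortion is the number of discarded directions.

The stream $x_B$ is standardized and admits the same $\kappa$. Its embedding is $I+Z_l$, where $Z_l=(B\oplus I_n)^\top\Delta_l(B\oplus I_n)$. Write $K_l=(I+Z_l)^{-1}$, $g(t)=t^2/(1+t)$ and $S(B)=S(x_B;l\mid u)$. By (1),

$$F(B):=2S(B)=\operatorname{Tr}(\mathbb EK_l-I)=\mathbb E\operatorname{Tr}g(Z_l).$$

We also use $L(B):=-\mathbb E\log\det(I+Z_l)$. This is twice the mean divergence of the features from $\mathcal N(0,I)$, the criterion of stationary subspace analysis. Both $F$ and $L$ are continuous functions of $BB^\top$.

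Let $D(B)$ and $\Psi(B)$ be the leading $k\times k$ blocks of $\mathbb EK_l-I$ and $\mathbb E[K_l^2-K_l]$, respectively. Both are positive semidefinite. For $B=I$, the matrix $\mathbb EK_l$ is the one formed by LIFE's Algorithm 1.

Our benchmark is the global optimum

$$S^*(r)=\min\{S(B):d(B)\le r\}.$$

The minimum includes all projections that discard at most $r$ directions.

### 2.3 A Spectral Theory of Feature Dependence

We first bound the dependence that a further encoding can remove. Let $\mathcal F$ denote either $F$ or $(1+\kappa)L$.

**Lemma 1** (Removal). *Let $C$ be an encoder, $B$ an encoder of the stream $x_C$, and $N=I-BB^\top$. Then*

$$\langle D(C),N\rangle\le\mathcal F(C)-\mathcal F(CB)\le(1+\kappa)\langle D(C),N\rangle,$$

$$F(C)-F(CB)\le\tfrac32\sqrt\kappa\,\langle\Psi(C),N\rangle.$$

It follows that the spectrum of one noisy stream bounds the dependence of all encoders from below.

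**Lemma 2** (Spectral certificates). *For every square encoder $C$ and every encoder $B$,*

$$\mathcal F(B)\ge\mathcal F(C)-(1+\kappa)\|D(C)\|\,d(B),\qquad F(B)\ge F(C)-\tfrac32\sqrt\kappa\,\|\Psi(C)\|\,d(B).$$

**Theorem 1** (Spectral dependence at every rank). *For every integer $0\le s<m$, there are a matrix $0\preceq C\preceq I$, a level $\tau\ge0$ and an orthogonal matrix $[V\ W]$, with $V\in\mathbb R^{m\times s}$, such that*

$$CW=W,\qquad D(C)V=\tau V,\qquad D(C)\preceq\tau I.\tag{2}$$

*For any solution of (2), let $\sigma=\frac12(F(C)-s\tau)$. This is half the trace of the noisy stream's matrix $\mathbb EK_l-I$ compressed to $W\oplus I_n$.*

*(i) For every encoder $B$,*

$$S(W)\le\sigma\le S(B)-\frac\tau2\big(s-(1+\kappa)d(B)\big).$$

*In particular, $S^*(s)\le S(W)\le\sigma\le S^*\big(s/(1+\kappa)\big)$.*

*(ii) The same projection satisfies $L(W)\le L(B)$ whenever $(1+\kappa)d(B)\le s$.*

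*(iii) The constant in (i) is optimal. For all $\kappa>1$, $r>0$ and integers $0\le s<(1+\kappa)r$, there is a two-state stream on which every projection discarding $s$ directions has dependence greater than $S^*(r)$.*

For $s=0$ and $B=I$, part (i) is (1). The noise serves only to choose the subspace. The features $W^\top x$ contain none.

### 2.4 Feature Extraction

A *step* consists of one matrix inversion per state, the accompanying matrix products, and a bounded number of symmetric eigendecompositions. We count steps in exact arithmetic.

Theorem 1 has an efficient version in which the level is prescribed and the rank is an output.

**Proposition 1** (Water-filling). *Given $\tau>0$ and $0<\delta\le\frac12$, one can find in $O(m\kappa\delta^{-2}\log(2+\kappa/\tau))$ steps a projection $W$ with*

$$F(W)+\tau d(W)\le\frac{1+\delta}{1-\delta}\min_B\big\{F(B)+(1+\kappa)\tau d(B)\big\}.$$

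Noisy features escape the obstruction in Theorem 1(iii). For $\Lambda\succeq0$, put $B_\Lambda=(I+\Lambda)^{-1/2}$. This encoder adds noise of covariance $\Lambda$ and then whitens.

**Algorithm 1** (Add or halve). Input: $r\ge1$ and $0<\zeta<S(I)$.

1. Set $\Lambda=0$.
2. Repeat $\lceil45\kappa^{3/2}r\log(S(I)/\zeta)\rceil$ times:
   - If $d(B_\Lambda)>12\sqrt\kappa\,r$, replace $\Lambda$ by $\Lambda/2$.
   - Otherwise take a top unit eigenvector $v$ of $\Psi(B_\Lambda)$, and add $\frac1{5\kappa}B_\Lambda^{-1}vv^\top B_\Lambda^{-1}$ to $\Lambda$.
3. Among all visited $\Lambda$, return the encoder $B_{2\Lambda}$ of least dependence.

**Theorem 2** (Square-root overhead). *Algorithm 1 returns an encoder $B$ with*

$$d(B)\le25\sqrt\kappa\,r,\qquad S(B)\le S^*(r)+\zeta.$$

If $25\sqrt\kappa\,r\ge m$, the zero encoder already has these properties. The number of steps needed is therefore polynomial in $m$ and $\log(1/\zeta)$.

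## 3 Limits of Efficient Extraction

We now ask whether an efficient algorithm can do better. The Small Set Expansion Hypothesis (Raghavendra & Steurer, 2010) is stated in Appendix B.1.

**Theorem 3** (Necessary overhead). *There is $c>0$ such that the following holds for every sufficiently large fixed $\kappa$. The input is a centered stream with rational data admitting this $\kappa$, an integer $r\ge1$ and a rational $t>0$. Call the input positive if some projection discarding $r$ directions has dependence at most $t$.*

*(i) Under the Small Set Expansion Hypothesis, there is a constant $\zeta_\kappa>0$ for which it is NP-hard to distinguish positive inputs from those with $S^*(c\sqrt\kappa\,r)>t+\zeta_\kappa$.*

*(ii) Without that hypothesis, it is NP-hard to distinguish positive inputs from those with $S^*(\kappa^cr)>\kappa^ct$.*

Part (i) matches Theorem 2 up to an absolute constant.

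## 4 Related Work

**Divergence-optimal projections.** Spectral solutions are known for equal covariances and for two Gaussians with equal means (Dwivedi et al., 2022). Chen & Kortje (2024) give procedures for two general Gaussians, each suited to a parameter regime. These works maximize divergence. The Gaussian information bottleneck (Chechik et al., 2005) optimizes noisy linear encoders spectrally, but needs a jointly Gaussian target.

**Stationary subspace analysis.** Von Bünau et al. (2009) minimize a Gaussian divergence by local search, and Horev et al. (2016) use a symmetrized one. Hara et al. (2012) replace the objective by an eigenvalue surrogate. For arbitrary Gaussian states, we know of no earlier bound against a positive global optimum of $F$ or $L$ that is free of both the dimension and the number of states.

**Invariant features and concept erasure.** Chen et al. (2022) and Wang et al. (2022) recover a planted, exactly invariant subspace. Belrose et al. (2023) erase differences of means optimally. Quirke & Belrose (2025) treat covariances either by state-dependent maps or by greedy deflation.

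**Scaling and covering.** The closest technique is the operator scaling of Franks et al. (2022). They shrink a matrix tuple until its marginals are bounded, and use it to find exact zero blocks. Lemma 2 adapts their weak duality, itself an analogue of the matching bound for vertex cover, to information measures with a positive optimum. Bei et al. (2019) prove NP-hardness of the related maximum isotropic subspace problem. The greedy half of Algorithm 1 follows the weak submodularity argument of Das & Kempe (2011). Our reductions borrow the encoding of edges as vectors from Hardt & Moitra (2013), and a leverage sampling argument from Cohen et al. (2015).

## 5 Analytical Evaluation

The water-filling step cannot be omitted. Let $m>6$, and take equiprobable centered states with covariances

$$I\pm\tfrac12(e_1e_j^\top+e_je_1^\top)\quad(2\le j\le m-1),\qquad I\pm\tfrac14e_me_m^\top.$$

Here $\kappa=2$. Since $g(t)+g(-t)=2t^2/(1-t^2)$, LIFE's matrix is $(I+D(I))\oplus1$, with

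$$D(I)=\frac1{m-1}\operatorname{diag}\Big(\frac{m-2}3,\frac13,\dots,\frac13,\frac1{15}\Big).$$

After the constant coordinate, LIFE first selects $x_m$, whose variance depends on the state. All of its nontrivial feature sets are therefore state-dependent.

Deleting $x_1$ and $x_m$ shows that $S^*(2)=0$. Theorem 1 consequently gives $m-6$ features that are exactly independent of the state.

## 6 Conclusion and Perspectives

After water-filling, the expected ratio controls the dependence of features at every rank, with the optimal constant $1+\kappa$. For noisy features, the efficient overhead is $\Theta(\sqrt\kappa)$, where the lower bound is conditional. The results concern population moments and the given states. Two questions remain open: the best efficient overhead when both the output and the benchmark are projections, and an efficient solution of (2) at a prescribed rank.

# Appendices

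## A Proofs of the Spectral Results

### A.1 Lemma 1

**Reduction to projections.** Work in the stream $x_C$, and append the noise used by $B$ as extra input coordinates. This leaves $F$ and $L$ unchanged, and pads $D$ and $\Psi$ with zeros. The encoder $B$ becomes the projection

$$W=\begin{bmatrix}B\\(I-B^\top B)^{1/2}\end{bmatrix},$$

and the leading block of $I-WW^\top$ is $N$. It therefore suffices to treat projections.

**Block identities.** Choose an orthonormal basis with the discarded directions first. Suppressing $l$, write

$$\Phi=\begin{bmatrix}P&*\\ *&\Phi'\end{bmatrix},\qquad\Phi^{-1}=\begin{bmatrix}A&R\\R^\top&Q\end{bmatrix}.$$

Here $\Phi'$ is the retained embedding. We have $\mathbb EP=I$, $A\preceq\kappa I$, $Q\preceq\kappa I$ and $\Phi'\succeq\kappa^{-1}I$. Block inversion gives

$$\Phi'^{-1}=Q-R^\top A^{-1}R,\qquad P^{-1}=A-RQ^{-1}R^\top,$$

$$P-A^{-1}=A^{-1}R\Phi'R^\top A^{-1},\qquad\det\Phi'=\det\Phi\,\det A.$$

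Put $a=\mathbb E\operatorname{Tr}(A-I)=\langle D,N\rangle$ and $e=\mathbb E\operatorname{Tr}(R^\top A^{-1}R)\ge0$. By the first identity, $F$ decreases by exactly $a+e$.

**First bound for $F$.** The second identity and $1-1/t\le\log t\le t-1$ give

$$\operatorname{Tr}(A^{-1}RR^\top)\le\kappa\operatorname{Tr}(I-A^{-1}P^{-1})\le\kappa\log\det(PA)\le\kappa\operatorname{Tr}(A+P-2I).$$

Hence $e\le\kappa a$.

**Second bound for $F$.** The third identity and $A^{-1}\succeq2I-A$ give

$$\mathbb E\|A^{-1}R\|_F^2\le\kappa\,\mathbb E\operatorname{Tr}(P-A^{-1})\le\kappa a.$$

Put $b=\mathbb E\|R\|_F^2$. By Cauchy–Schwarz, $e\le\sqrt{\kappa ab}\le\frac12\sqrt\kappa(a+b)$. Since $\langle\Psi,N\rangle=a+b+\mathbb E\|A-I\|_F^2$, we obtain $a+e\le\frac32\sqrt\kappa\langle\Psi,N\rangle$.

**Bounds for $L$.** The decrease of $L$ is $\mathbb E\log\det A\le a$. For $0<t\le\kappa$,

$$(1+\kappa)\log t\ge(t-1)+\kappa(1-1/t),$$

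because the difference vanishes at $1$ and has derivative $(t-1)(\kappa-t)/t^2$. Since $\mathbb EA^{-1}\preceq\mathbb EP=I$, this gives $(1+\kappa)\mathbb E\log\det A\ge a$. ∎

In particular, $\mathcal F(CB)\le\mathcal F(C)$. Taking $B=0$ also gives

$$0\le L(C)\le\operatorname{Tr}D(C)\le F(C).\tag{3}$$

### A.2 Lemma 2

By continuity in $BB^\top$, we may assume $B=B_\Lambda$. Set $B'=(I+C^\top\Lambda C)^{-1/2}$ and $B''=B^{-1}CB'$. Then

$$B''^\top B''=B'(C^\top C+C^\top\Lambda C)B'\preceq I.$$

Consequently $\mathcal F(B)\ge\mathcal F(BB'')=\mathcal F(CB')$.

The eigenvalues of $C^\top\Lambda C$ are those of $\Lambda^{1/2}CC^\top\Lambda^{1/2}\preceq\Lambda$. Since $t/(1+t)$ is increasing, $d(B')\le d(B)$. Apply Lemma 1 to $C$ and $B'$. ∎

### A.3 Theorem 1

**Existence.** For $0\preceq X\preceq I$, let $C=(I-X)^{1/2}$, and let $\tau\ge0$ be the $(s+1)$-st largest eigenvalue of $X+D(C)$. Map $X$ to the matrix obtained from $X+D(C)-\tau I$ by clipping its eigenvalues to $[0,1]$. This map is continuous, so Brouwer's theorem gives a fixed point.

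At a fixed point, $X$ commutes with $D(C)$. Take a common orthonormal eigenbasis $v_i$, with respective eigenvalues $\xi_i$ and $\mu_i$, ordered by decreasing $\xi_i+\mu_i$.

- If $i>s$, then $\xi_i+\mu_i\le\tau$. Hence $\xi_i=0$ and $\mu_i\le\tau$.
- If $i\le s$, then $\xi_i=\min(1,\xi_i+\mu_i-\tau)$. When $\xi_i<1$, this gives $\mu_i=\tau$. When $\xi_i=1$, it gives $\mu_i\ge\tau$, while $Cv_i=0$ forces $\mu_i=0$. Again $\mu_i=\tau$.

Taking $V=[v_1\cdots v_s]$ and $W=[v_{s+1}\cdots v_m]$ proves (2).

**Parts (i) and (ii).** By Lemmas 1 and 2,

$$\mathcal F(W)=\mathcal F(CW)\le\mathcal F(C)-s\tau\le\mathcal F(B)+(1+\kappa)\tau d(B)-s\tau.$$

**Part (iii).** Take centered states with covariances $(1+t_l)I_m$. Let $t_1=\kappa^{-1}-1$ have probability $p$, and let $t_2=-pt_1/(1-p)$. Since $t_1g'(t_1)=(1+\kappa)g(t_1)$,

$$\mathbb Eg(t_l)=pg(t_1)+O(p^2),\qquad\mathbb E[t_lg'(t_l)]=(1+\kappa)pg(t_1)+O(p^2).$$

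Fix $p$ so small that $s\,\mathbb Eg(t_l)<r\,\mathbb E[t_lg'(t_l)]$. Every projection discarding $s$ directions has $F=(m-s)\mathbb Eg(t_l)$. The encoder $\sqrt{1-r/m}\,I$ has distortion $r$ and

$$F=m\,\mathbb Eg\big((1-r/m)t_l\big)=m\,\mathbb Eg(t_l)-r\,\mathbb E[t_lg'(t_l)]+O(1/m).$$

This is strictly smaller for large $m$. ∎

### A.4 Proposition 1

**Procedure.** Put $\gamma=\delta/(8\kappa)$ and start from $C=I$. Run through the levels $\theta=2^j\tau,\dots,2\tau,\tau$, where $j\ge0$ is least with $2^j\tau\ge\kappa$. Let $\mathcal V$ be the span of the eigenvectors of $C^\top C$ with eigenvalue at most $1-\gamma$.

At each level, replace $C$ by $C(I+\eta vv^\top)^{1/2}$ as long as one of the following moves is available. Here $v$ is a unit vector and $q=v^\top D(C)v$.

- If $q>(1+\delta)\theta$, use $\eta=-\gamma$.
- If $v\in\mathcal V$ and $q<(1-\delta)\theta$, use $\eta=\gamma$.

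Both moves keep $C$ an invertible encoder, since $(1-\gamma)(1+\gamma)\le1$.

**Number of moves.** Pad $v$ with zeros and put $\beta_l=v^\top(I-K_l)v$. Then $|\beta_l|\le\kappa$ and $\mathbb E\beta_l=-q$. Also $\mathbb E\beta_l^2\le\kappa q$, because $(I-K_l)^2\preceq\kappa g(Z_l)$. By the matrix determinant lemma, a move changes $L$ by

$$-\mathbb E\log(1+\eta\beta_l)\le(\eta+\kappa\eta^2)q.$$

The nonnegative potential $L(C)/\theta-\log\det C^\top C$ therefore changes by at most

$$(\eta+\kappa\eta^2)q/\theta-\eta+\eta^2\le-\gamma\delta/2.$$

By (3), the potential starts at most $m$ and rises by at most $3m/2$ when the level is halved. This gives the step bound.

**Output.** At termination, let the columns of $W'$ be orthonormal eigenvectors of $C^\top C$ spanning $\mathcal V^\perp$. Write $CW'=WT$, where $W$ is a projection and $T$ is diagonal with $0\preceq I-T^2\preceq\gamma I$.

Lemma 1 and (3) give $F(WT)\ge(1-(1+\kappa)\gamma)F(W)\ge(1-\delta)F(W)$. Lemma 1 also gives $F(CW')\le F(C)-(1-\delta)\tau d(W)$. By Lemma 2, for every $B$,

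$$(1-\delta)\big(F(W)+\tau d(W)\big)\le F(C)\le F(B)+(1+\delta)(1+\kappa)\tau d(B).\qquad∎$$

### A.5 Theorem 2

**Halving the noise.** Let $\tilde\Lambda=\Lambda\oplus0$ and $\phi(t)=F(B_{t\Lambda})$. From $g(Z)=Z(I+Z)^{-1}Z$,

$$\phi(t)=\mathbb E\operatorname{Tr}\big[\Delta_l(\Phi_l+t\tilde\Lambda)^{-1}\Delta_l(I+t\tilde\Lambda)^{-1}\big].$$

By simultaneous diagonalization, each inverse has the form $\sum_ip_ip_i^\top/(1+ta_i)$ with $a_i\ge0$. Thus $\phi$ is a nonnegative combination of products of two factors of the form $(1+ta)^{-1}$. Likewise, $-\phi'$ is a nonnegative combination of products of three such factors.

Each factor at most doubles when $t$ is halved, so $0\le-\phi'(t/2)\le-8\phi'(t)$. Integrating over $[1,2]$ yields

$$F(B_{\Lambda/2})-F(B_\Lambda)\le4\big(F(B_\Lambda)-F(B_{2\Lambda})\big).\tag{4}$$

**Adding noise.** Put $\eta=1/(5\kappa)$. An adding step applies the encoder $(I+\eta vv^\top)^{-1/2}$ to the current stream. In that stream, let $a=v^\top K_lv\le\kappa$ and $e=\|(K_l-I)v\|^2\ge(a-1)^2$. Then $v^\top\Psi v=\mathbb E[e+a-1]$ and $\mathbb E[a-1]\ge0$. By Sherman–Morrison, $F$ decreases by

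$$\eta\,\mathbb E\frac{e+a-1}{1+\eta a}=\frac\eta{1+\eta}\,\mathbb E\Big[a-1+\frac{(1+\eta)e-\eta(a-1)^2}{1+\eta a}\Big]\ge\frac{\eta\|\Psi\|}{(1+\eta)(1+\eta\kappa)}\ge\frac23\eta\|\Psi\|.\tag{5}$$

**Dependence.** Suppose that $S(B_{2\Lambda})>S^*(r)+\zeta$ for every visited $\Lambda$. Define

$$\varrho=\tfrac32\sqrt\kappa\,r,\qquad\mathcal E=F(B_\Lambda)-2S^*(r)>2\zeta,\qquad\Xi=\log\mathcal E+\frac{\log\det(I+\Lambda)}{2\varrho}.$$

Lemma 2 gives $\|\Psi(B_\Lambda)\|\ge\mathcal E/\varrho$. An adding step raises the log-determinant by at most $\eta$. By (5), it lowers $\Xi$ by at least

$$\frac{2\eta}{3\varrho}-\frac\eta{2\varrho}=\frac1{45\kappa^{3/2}r}.$$

By (4) and our supposition, a halving step multiplies $\mathcal E$ by at most $5$. If $\lambda_i$ are the eigenvalues of $\Lambda$, this step lowers the log-determinant by

$$-\sum_i\log\Big(1-\frac{\lambda_i}{2(1+\lambda_i)}\Big)\ge\frac{d(B_\Lambda)}2>4\varrho.$$

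It therefore lowers $\Xi$ by more than $2-\log5>1/45$.

Initially $\Xi\le\log(2S(I))$. After the prescribed number of steps, $\log\mathcal E\le\Xi\le\log(2\zeta)$, a contradiction.

**Distortion.** An adding step raises the distortion by at most $\eta$, and halving does not raise it. Hence $d(B_\Lambda)\le12\sqrt\kappa\,r+\frac15$ throughout. Finally, $d(B_{2\Lambda})\le2d(B_\Lambda)\le25\sqrt\kappa\,r$. ∎

## B Proof of Theorem 3

Both reductions specify a random symmetric matrix $\Delta$ with polynomial-size support. It satisfies $I+\Delta\succeq\kappa^{-1}I$, and $\|\Delta\|_F$ is bounded in terms of $\kappa$.

Give the centered states with covariances $I+\Delta$ total probability $\omega$. Add one state with covariance $I-\frac\omega{1-\omega}\mathbb E\Delta$. For a small constant $\omega$, this stream is standardized and admits $\kappa$. Uniformly in $B$,

$$F(B)/\omega=\mathcal G(B)+O_\kappa(\omega),\qquad\mathcal G(B):=\mathbb E\operatorname{Tr}g(B^\top\Delta B).$$

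It suffices to establish the gaps for $\mathcal G$ and then choose $\omega$ small.

Both reductions also use $Jr$ extra *tag* coordinates, where $J$ is a large constant. The index $z$ is a uniformly random tag, independent of the other choices. If $N=I-BB^\top$ has trace at most $Mr$, then $\mathbb EN_{zz}\le M/J$.

### B.1 Part (i)

The Small Set Expansion Hypothesis says that for each $\eta>0$ there is $\delta>0$ making the following problem NP-hard. Given a regular graph on $q$ vertices, with $r=\delta q$, distinguish these cases:

- Some set of $r$ vertices spans at least a fraction $(1-\eta)\delta$ of the edges.
- Every set of $r$ vertices spans at most a fraction $\eta\delta$ of the edges.

**Construction.** Choose $b\in[\sqrt\kappa/2,\sqrt{\kappa/2}]$ equal to twice a square. Put $M=b/100$ and $\eta=1/(20\lceil75M\rceil^2)$. We may assume $r\ge2$.

Use one coordinate per vertex, together with the tags. For a uniform edge $ij$, let $w=(e_i+e_j)/\sqrt2$. On the plane with basis $(w,e_z)$, set

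$$I+\Delta=\begin{bmatrix}b&b^{-1/2}\\b^{-1/2}&2b^{-2}\end{bmatrix},$$

and let $\Delta$ vanish on the orthogonal complement. In the original coordinates the entries are rational. The inverse of this block has trace $b^2+2/b\le\kappa$.

The quantity $\operatorname{Tr}g(B^\top\Delta B)$ is a continuous function of the compression of $N$ to this plane. Let $\psi(\ell)$ be its value at $\operatorname{diag}(\ell,0)$. Inverting a $2\times2$ matrix gives

$$\psi(0)-\psi(\ell)=(b-1)\ell+\frac{b^2\ell-2}{2\ell+(1-\ell)b}+\frac2b.$$

This decrease is at most $5b\ell$ for $\ell\le\frac34$, and at most $b^2$ always. At $\ell=1$ it is at least $b^2/2$. It is nonnegative, since adding noise cannot increase a Jeffreys divergence.

**Completeness.** Discard the $r$ vertices of the dense set. Each edge inside it has $\ell=1$. Hence $\mathcal G\le\psi(0)-\delta b^2/4$.

**Soundness.** Let $d(B)\le Mr$ and $\ell=w^\top Nw$. By regularity, $\mathbb E\ell\le\mathbb E[N_{ii}+N_{jj}]\le2M\delta$.

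The set $T$ of vertices with $N_{ii}>1/25$ has size at most $25Mr$. Split it into at most $\lceil75M\rceil$ parts of size at most $r/2$. Any two parts lie in a set of size $r$, so $T$ spans at most a fraction $\delta/20$ of the edges.

Every other edge has $\ell\le\frac12(1+\frac15)^2<\frac34$. Therefore

$$\psi(0)-\mathbb E\psi(\ell)\le10bM\delta+\delta b^2/20=\tfrac3{20}\delta b^2.$$

The off-diagonal entry of the compression of $N$ is at most $\sqrt{N_{zz}}$ in absolute value. By uniform continuity, a sufficiently large $J$, depending only on $b$ and $\delta$, ensures $\mathcal G(B)\ge\psi(0)-\delta b^2/5$. This leaves a constant gap, and $M\ge\sqrt\kappa/200$. ∎

### B.2 Part (ii)

A Label Cover instance is a biregular bipartite graph with a map $\pi_{pq}:[h]\to[h]$ on each edge. A labeling satisfies the edge $pq$ if $\pi_{pq}$ sends the label of $p$ to that of $q$.

We use the following theorem (Arora et al., 1998; Raz, 1998; Feige, 1998). There is $c_0$ such that, for every $0<\eta<\frac12$ and some $h\le\eta^{-c_0}$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\eta$ of the edges. By duplicating vertices, we may assume that each side has $r/2$ vertices.

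**Construction.** Fix an integer $M\ge2$, and put

$$\epsilon=\frac1{250M},\qquad k=\frac{16M}\epsilon,\qquad\eta=\frac1{4k^2},\qquad b=\frac{h^3}\epsilon.$$

Use one coordinate per vertex–label pair, together with the tags. Let $T$ contain each vertex–label pair independently with probability $\epsilon$. Choose a uniform edge $pq$, write $\pi=\pi_{pq}$, and set

$$\mathcal A=\{a:(p,a)\notin T,\ (q,\pi a)\notin T\},\qquad w_a=e_{p,a}+e_{q,\pi a}+b^{-1}e_z,$$

$$\Sigma=I+\Delta=I+(h^2b^{-2}-1)e_ze_z^\top+b\sum_{a\in\mathcal A}w_aw_a^\top.$$

The matrix depends only on $(pq,\mathcal A,z)$, so its support has polynomial size. Also $\|\Sigma^{-1}\|\le b^2/h^2\le M^{c_1}$ for an absolute constant $c_1$.

**Completeness.** Discard the $r$ coordinates of a satisfying labeling, and let $\Sigma'$ be the retained covariance. We always have $\operatorname{Tr}(\Sigma'-I)\le3hb$ and $\operatorname{Tr}(\Sigma'^{-1}-I)\le b^2/h^2$.

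With probability at least $1-2\epsilon$, the label $a$ of $p$ lies in $\mathcal A$. Then $w_a$ restricts to $b^{-1}e_z$, so $\operatorname{Tr}(\Sigma'^{-1}-I)\le b$. Hence

$$\mathcal G\le4hb+2\epsilon b^2/h^2=6\epsilon b^2/h^2.$$

**Soundness: short lists.** Let $d(B)\le Mr$. By continuity, assume $B=B_\Lambda$. For a vertex–label pair $i$, define

$$\lambda_i=1-\big[(I+\Lambda_{T\cup\{i\}})^{-1}\big]_{ii},$$

where the subscript on $\Lambda$ denotes a principal submatrix. Eigenvalue interlacing gives $\sum_{i\in T}\lambda_i\le d(B)$. Since $\lambda_i$ is independent of the event $i\in T$, we get $\mathbb E\sum_i\lambda_i\le Mr/\epsilon$.

Give each vertex $p$ the list $\mathcal L_p=\{a:\lambda_{(p,a)}>\frac12\}$. For the random edge, $\mathbb E[|\mathcal L_p|+|\mathcal L_q|]\le4M/\epsilon$. Both lists thus have size at most $k$ with probability at least $\frac34$.

For fixed $T$, label each vertex at random from its list. This shows that at most a fraction $k^2\eta=\frac14$ of the edges have two such short lists containing a satisfying pair. So, with probability at least $\frac12$,

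$$\pi(\mathcal L_p)\cap\mathcal L_q=\varnothing.\tag{6}$$

**Soundness: a direction of small variance.** Assume (6). If $\lambda_i\le\frac12$, normalizing the $i$-th column of $(I+\Lambda_{T\cup\{i\}})^{-1}$ gives a vector $f_i$ supported on $T\cup\{i\}$, with $f_i(i)=1$ and $f_i^\top(I+\Lambda)f_i\le2$. Put $\mathcal B=\pi(\mathcal L_p\cap\mathcal A)$ and

$$f=\sum_{\beta\in\mathcal B}f_{(q,\beta)}+\sum_{a\in\mathcal A,\ \pi a\notin\mathcal B}f_{(p,a)}.$$

All indices in this sum lie outside $T$ and outside the lists. There are at most $h$ terms, so $f^\top(I+\Lambda)f\le2h^2$. Moreover $f^\top w_a=1$ for every $a\in\mathcal A$, so $e_z-f/b$ is orthogonal to each $w_a$.

Let $y=(I-N)e_z-f/b$. Both $\|Ne_z\|^2$ and $\|\Lambda^{1/2}(I-N)e_z\|^2$ are at most $N_{zz}$. The triangle inequality gives

$$\sqrt{y^\top(\Sigma+\Lambda)y}\le\sqrt3\,h/b+\sqrt{(1+\|\Sigma\|)N_{zz}},$$

while the $z$-coordinate of $y$ gives $y^\top(I+\Lambda)y\ge(1-N_{zz})^2$.

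At least half of the tags have $N_{zz}\le2M/J$. For these tags and large $J$, the matrix $I+B^\top\Delta B=B(\Sigma+\Lambda)B$ has an eigenvalue at most $4h^2/b^2$. Hence $\operatorname{Tr}g(B^\top\Delta B)\ge b^2/(8h^2)$ with probability at least $\frac14$, and

$$\mathcal G(B)\ge\frac{b^2}{32h^2}>M\cdot\frac{7\epsilon b^2}{h^2}.$$

Taking $M=\lfloor\kappa^{1/c_1}\rfloor$ completes the proof. ∎
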